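# Lower bounds for randomized joint eigenvalue methods, with an application to multiparameter eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint eigenvalues of $d$ commuting $n\times n$ matrices can be approximated by Rayleigh quotients formed with the eigenvectors of a random linear combination. Under generic noise of size $\epsilon$, the error is at least of order $\epsilon^{1/m}$, where $m$ is the size of the largest Jordan block of the eigenvalue in this combination. For one matrix, this is the sensitivity of the eigenvalue itself. We show that for several matrices the eigenvalue can be far less sensitive: it may move by only $\mathcal O(\epsilon)$ under all commuting perturbations, although $m$ is large. For pairs, this is possible exactly when $m(m+1)/2\le n$, and we find the corresponding threshold for every Hölder exponent. For $d\ge 8$, it is possible with $m\ge n/40$. We also construct noisy pairs with close simple eigenvalues on which every consistent, similarity invariant method suffers the same loss. In contrast, for regular $d$-parameter eigenvalue problems the Hölder exponent under commuting perturbations is at most $d/(m+d-1)$, and this bound is attained whenever $d$ divides $m-1$.

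## 1 Introduction

Consider commuting matrices $\mathcal A=\{A_1,\ldots,A_d\}$ in $\mathbb C^{n\times n}$. A point $\boldsymbol\lambda\in\mathbb C^d$ is a *joint eigenvalue* of $\mathcal A$ if some nonzero vector $x$ satisfies $A_kx=\lambda_kx$ for all $k$. In practice one only has a perturbed family $\widetilde A_k=A_k+\epsilon E_k$, which need not commute.

He, Kressner and Plestenjak [10] diagonalize a single random combination

$$\widetilde A(\mu)=\mu_1\widetilde A_1+\cdots+\mu_d\widetilde A_d$$

and obtain the joint eigenvalues from Rayleigh quotients, without any clustering. They prove first-order error bounds for semisimple joint eigenvalues. For a simple one, the two-sided quotient has error at most $\kappa(\boldsymbol\lambda)\epsilon+\mathcal O(\epsilon^2)$, where $\kappa(\boldsymbol\lambda)$ is the norm of the spectral projection. For a defective one with a Jordan block of size three, they observe errors of order $\epsilon^{1/3}$, as for a single matrix [10, Example 5.5].

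In this work, we ask how far these results are from the accuracy that the data allow. We compare two exponents. The first is $1/m$, where the *index* $m$ is the size of the largest Jordan block belonging to $\boldsymbol\lambda$ in a generic combination $A(\mu)$. It limits the randomized method. The second describes the problem: we call $\boldsymbol\lambda$ *stable of order $\alpha$* if commuting perturbations of size $\epsilon$ move it by $\mathcal O(\epsilon^\alpha)$. A method that is exact on commuting input can reach the accuracy $\mathcal O(\epsilon^\alpha)$ under arbitrary noise precisely in this case.

Let $m_d(n)$ be the largest index of a joint eigenvalue that is stable of order one, among all commuting families of $d$ matrices of size $n$. Classical perturbation theory gives $m_1(n)=1$. We prove that

$$m_2(n)=\left\lfloor\frac{\sqrt{8n+1}-1}{2}\right\rfloor,\qquad\qquad \frac n{40}\le m_d(n)\le n\quad\text{for } d\ge 8. \tag{1}$$

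Thus the randomized method can have error $\epsilon^{1/m}$, with $m$ proportional to $n$, on a problem whose answer is determined to within $\mathcal O(\epsilon)$. For pairs, we find all possible combinations of multiplicity, index and order of stability. We also show that the loss persists for close simple eigenvalues, where $\kappa(\boldsymbol\lambda)$ can be arbitrarily large while the sensitivity to commuting perturbations stays bounded. For regular $d$-parameter eigenvalue problems, the main application in [10], the loss is limited: we prove $\alpha\le d/(m+d-1)$. All results concern exact arithmetic, and we make no claim about the cost of reaching the optimal accuracy.

Several lines of earlier work are related. The exponent $1/m$ for one matrix belongs to Lidskii's theory [17], and structured perturbations of one matrix are studied in [15]. A Henrici-type upper bound for commuting perturbations is given in [3]. It is known that reduction to a single eigenvalue problem can worsen the conditioning of tensor decompositions [2] and of polynomial roots [9]. The latter work, by Graf and Townsend, is closest to ours. It exhibits square systems in $d$ variables for which a root has condition number $\sigma^{-1}$ and the corresponding eigenvalue of a multiplication matrix has condition number at least $\sigma^{-d}$. Here the commuting matrices themselves are the input, and the ratio of the exponents is unbounded already for $d=2$.

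Joint eigenvalues that no small commuting perturbation can split are studied in algebraic geometry under the name of elementary components [8, 11, 12, 14, 18]. The four-variable examples of Satriano and Staal [18] have unbounded index, of order at most $\sqrt n$. We are not aware of earlier examples with index proportional to $n$.

Section 2 introduces the index and the order of stability, and Section 3 gives the lower bound for Rayleigh quotients. Sections 4 and 5 contain the main results, on pairs and on families of eight matrices, respectively. Multiparameter eigenvalue problems are treated in Section 6. One linear algebra computation is deferred to Appendix A.

## 2 Preliminaries

### 2.1 Root subspaces and the index

We write $\|\mathcal A\|=(\sum_k\|A_k\|_F^2)^{1/2}$ and $\lambda(\mu)=\mu^T\boldsymbol\lambda$. For a commuting family, $\mathbb C^n$ is the direct sum of the *root subspaces* $\bigcap_k\ker(A_k-\lambda_kI)^n$. The dimension $p$ of the root subspace is the *multiplicity* of $\boldsymbol\lambda$, and we denote the associated projection by $P$. For generic $\mu$, distinct joint eigenvalues give distinct numbers $\lambda(\mu)$, so $P$ is a spectral projection of $A(\mu)$. By the simultaneous Schur form and compactness of the unitary group, the joint eigenvalues depend continuously on the commuting family.

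The *index* of $\boldsymbol\lambda$ is the smallest $m$ such that

$$(A_1-\lambda_1I)^{\beta_1}\cdots(A_d-\lambda_dI)^{\beta_d}P=0\qquad\text{whenever } |\beta|=\beta_1+\cdots+\beta_d=m.$$

Expanding the powers of $A(\mu)-\lambda(\mu)I$ shows that this agrees with the description by Jordan blocks in Section 1. The semisimple eigenvalues are those of index one.

We will repeatedly use the following standard fact.

**Lemma 2.1.** *Let $P_1,\ldots,P_s$ be the spectral projections of a matrix $M$ for a partition of its spectrum. For $\widetilde M$ close to $M$ there is a matrix $L=I+\mathcal O(\|\widetilde M-M\|_2)$ such that $L^{-1}BL$ commutes with $P_1,\ldots,P_s$ whenever $B$ commutes with $\widetilde M$.*

*Proof.* The resolvent integrals for $\widetilde M$ give projections $\widetilde P_i=P_i+\mathcal O(\|\widetilde M-M\|_2)$ that commute with $B$. The matrix $L=\sum_i\widetilde P_iP_i$ satisfies $\widetilde P_iL=LP_i$. ∎

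### 2.2 Stability under commuting perturbations

**Definition 2.2.** Let $0<\alpha\le1$. A joint eigenvalue $\boldsymbol\lambda$ of multiplicity $p$ is *stable of order $\alpha$* if there is a constant $K$ such that every commuting family $\mathcal B$ sufficiently close to $\mathcal A$ has $p$ joint eigenvalues, counted with multiplicity, within distance $K\|\mathcal B-\mathcal A\|^\alpha$ of $\boldsymbol\lambda$.

This definition also governs noise that destroys commutativity. Suppose that $\|\widetilde{\mathcal A}-\mathcal A\|\le\epsilon$, and let $\mathcal B$ be a commuting family nearest to $\widetilde{\mathcal A}$. Then $\|\mathcal B-\mathcal A\|\le2\epsilon$, so for small $\epsilon$ the joint eigenvalues of $\mathcal B$ approximate $\boldsymbol\lambda$ with error at most $K(2\epsilon)^\alpha$. Unlike averaging over a cluster [6], this requires no knowledge of the multiplicities. Conversely, if a method is exact on commuting families and has error $\mathcal O(\epsilon^\alpha)$ for all inputs within $\epsilon$ of $\mathcal A$, then applying it to commuting inputs shows that $\boldsymbol\lambda$ is stable of order $\alpha$.

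The order of stability is unaffected by a fixed similarity, by shifts $A_k-c_kI$, and by invertible linear recombinations of the $A_k$.

**Lemma 2.3.** *A joint eigenvalue is stable of order $\alpha$ if and only if it is so for the restriction of $\mathcal A$ to its root subspace. If $(A_k-\lambda_kI)^\ell P=0$ for every $k$, then it is stable of order $1/\ell$.*

*Proof.* A commuting perturbation of the restriction extends to $\mathcal A$ by leaving the other root subspaces unchanged. Conversely, let $\mathcal B$ be commuting with $\|\mathcal B-\mathcal A\|=\epsilon$. Lemma 2.1, applied to $A(\mu)$ and $B(\mu)$ for a fixed generic $\mu$, transforms $\mathcal B$ into a family that commutes with $P$ and is still within $\mathcal O(\epsilon)$ of $\mathcal A$. This proves the first claim. For the second, we may now assume $A_k^\ell=0$, and then $B_k^\ell=\mathcal O(\epsilon)$. ∎

In particular, a joint eigenvalue of index $m$ is always stable of order $1/m$. The question is how much more stable it can be.

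## 3 Rayleigh quotients

We recall the method from [10].

> **Algorithm 1** (He, Kressner and Plestenjak)
>
> 1. Choose $\mu$ uniformly on the unit sphere of $\mathbb C^d$.
> 2. Compute right and left eigenvectors $x_i,y_i$ of $\widetilde A(\mu)$, scaled so that $x_i^*x_i=y_i^*x_i=1$.
> 3. For $i=1,\ldots,n$, return the point $\widehat{\boldsymbol\lambda}^{(i)}$ with components $x_i^*\widetilde A_kx_i$ (version RQ1) or $y_i^*\widetilde A_kx_i$ (version RQ2).

In both versions, $\mu^T\widehat{\boldsymbol\lambda}^{(i)}$ is the $i$th eigenvalue $\theta_i$ of $\widetilde A(\mu)$. Hence

$$\|\widehat{\boldsymbol\lambda}^{(i)}-z\|_2\ge|\theta_i-\mu^Tz|\qquad\text{for all } z\in\mathbb C^d. \tag{2}$$

The same inequality holds if Schur vectors of $\widetilde A(\mu)$ replace the eigenvectors in RQ1. Together with (2), classical perturbation theory [17] gives the following bound. We include a short proof.

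**Lemma 3.1.** *Let $\mathcal A$ have a joint eigenvalue $\boldsymbol\lambda$ of index $m$. For almost all $\mu$ and $E_1,\ldots,E_d$ there is $c>0$ such that, for all sufficiently small $\epsilon>0$, either version of Algorithm 1 returns a point at distance at least $c\,\epsilon^{1/m}$ from every joint eigenvalue of $\mathcal A$.*

*Proof.* Generically $E(\mu)$ has simple eigenvalues, and then so does $\widetilde A(\mu)$ for all but finitely many $\epsilon$. Let $\theta_1,\ldots,\theta_p$ be those that tend to $\lambda(\mu)$. Integration over a small circle around $\lambda(\mu)$ gives

$$s(\epsilon):=\sum_{i=1}^p(\theta_i-\lambda(\mu))^m=\frac1{2\pi\mathrm i}\oint(t-\lambda(\mu))^m\operatorname{tr}\,(tI-\widetilde A(\mu))^{-1}\,dt.$$

We have $s(0)=0$. Differentiation and integration by parts yield

$$s'(0)=m\operatorname{tr}\big((A(\mu)-\lambda(\mu)I)^{m-1}P\,E(\mu)\big),$$

which is generically nonzero. Thus $|\theta_i-\lambda(\mu)|\ge c\,\epsilon^{1/m}$ for some $i\le p$. This $\theta_i$ stays away from the other eigenvalues of $A(\mu)$, and (2) completes the proof. ∎

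## 4 Pairs of commuting matrices

### 4.1 A residual bound for triangular pairs

For any pair $\mathcal B$ and any $z\in\mathbb C^2$, define the residual

$$\sigma(z,\mathcal B)=\min_{\|f\|_2=1}\big(\|(B_1-z_1I)f\|_2^2+\|(B_2-z_2I)f\|_2^2\big)^{1/2}.$$

It vanishes at joint eigenvalues and satisfies $|\sigma(z,\mathcal A)-\sigma(z,\mathcal B)|\le\|\mathcal A-\mathcal B\|$.

Let $n=m(m+1)/2$, and label the standard basis of $\mathbb C^n$ as $e_{ij}$ with $i,j\ge0$ and $i+j<m$. Set $e_{ij}=0$ for $i+j\ge m$. For $h\ge0$, the *triangular pair* $\mathcal T_h=\{T_1,T_2\}$ of depth $m$ is

$$T_1e_{ij}=ih\,e_{ij}+e_{i+1,j},\qquad T_2e_{ij}=jh\,e_{ij}+e_{i,j+1}.$$

These matrices commute, and their joint eigenvalues form the grid

$$\Lambda_h=\{(ih,jh):\ i,j\ge0,\ i+j<m\}.$$

For $h>0$ they are the multiplication matrices of this grid in the Newton basis. For $h=0$ they are the multiplication matrices of $\mathbb C[x,y]/(x,y)^m$, and the joint eigenvalue $0$ has index $m$.

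All nonzero combinations of the pair $\mathcal T_0$ have the same kernel, a property studied in modular representation theory [5]. This underlies the next lemma, whose proof uses the Hilbert–Burch matrices of the grid.

**Lemma 4.1.** *For all $z\in\mathbb C^2$ and $h>0$,*

$$\|z\|_2\le2m\,\sigma(z,\mathcal T_0),\qquad \operatorname{dist}(z,\Lambda_h)\le(12m)^m\,\sigma(z,\mathcal T_h).$$

*Proof.* Let $h\ge0$, and put $a_i=z_1-ih$ and $b_j=z_2-jh$. The vectors $r=(z_1I-T_1)f$ and $s=(z_2I-T_2)f$ have entries

$$r_{ij}=a_if_{ij}-f_{i-1,j},\qquad s_{ij}=b_jf_{ij}-f_{i,j-1},$$

where entries with a negative index are zero. Fix $k<m$ and let $g_i=f_{i,k-i}$. Then

$$r_{i,k-i}-s_{i-1,k+1-i}=a_ig_i-b_{k+1-i}\,g_{i-1},\qquad i=0,\ldots,k+1.$$

The right-hand sides form the vector $\Phi_kg$, with the $(k+2)\times(k+1)$ matrix

$$\Phi_k=\begin{bmatrix}a_0&&\\-b_k&\ddots&\\&\ddots&a_k\\&&-b_0\end{bmatrix}.$$

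Summing squares over $i$ and $k$ gives

$$\sqrt2\,\sigma(z,\mathcal T_h)\ge\min_{k<m}\sigma_{\min}(\Phi_k). \tag{3}$$

Suppose first that $h=0$ and $z\neq0$. If $|z_1|\ge|z_2|$, delete the last row of $\Phi_k$; otherwise delete the first. A Neumann series shows that the inverse of the remaining matrix has norm at most $(k+1)/\|z\|_\infty$. Hence $\sigma_{\min}(\Phi_k)\ge\|z\|_2/(\sqrt2m)$, which proves the first inequality.

Now let $h>0$ and $\delta=\operatorname{dist}(z,\Lambda_h)$. Both $\delta$ and $\Phi_k$ are homogeneous of degree one in $(z,h)$, so in comparing them we may take $h=1$. With $\rho=\|z\|_\infty$ we have $\delta\le\sqrt2\rho$ and $\|\Phi_k\|_2\le2(\rho+m)$. The maximal minors of $\Phi_k$ are, up to sign,

$$D_q=a_0\cdots a_{q-1}\,b_0\cdots b_{k-q},\qquad q=0,\ldots,k+1,$$

and $\sigma_{\min}(\Phi_k)\ge|D_q|/\|\Phi_k\|_2^k$ for each $q$.

If $\rho\ge2m$, then $|D_0|$ or $|D_{k+1}|$ is at least $(\rho/2)^{k+1}$, and $\|\Phi_k\|_2\le3\rho$. This gives $\sigma_{\min}(\Phi_k)\ge\delta/(3\cdot6^k)$.

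If $\rho<2m$, then $\delta<3m$ and $\|\Phi_k\|_2\le6m$. Let $i_0,j_0\in\{0,\ldots,k\}$ minimize $|a_i|$ and $|b_j|$. All other $|a_i|$ and $|b_j|$ in this range are at least $1/2$. There are two cases.

- If $i_0+j_0\le k$, then $(i_0,j_0)$ is a grid point, so $|D_0|$ or $|D_{k+1}|$ is at least $2^{-k}\delta/\sqrt2$.
- If $i_0+j_0>k$, then $D_{i_0}$ contains neither $a_{i_0}$ nor $b_{j_0}$, so $|D_{i_0}|\ge2^{-k-1}$.

Either way, some minor has modulus at least $2^{-k}\delta/(6m)$. In all cases we obtain $\sigma_{\min}(\Phi_k)\ge2\delta/(12m)^{k+1}$, and (3) gives the second inequality. ∎

**Example 4.2.** By Lemma 4.1, every commuting pair within distance $\epsilon$ of $\mathcal T_0$ has all its joint eigenvalues within $2m\epsilon$ of zero. By Lemma 3.1, Algorithm 1 generically has an error of order at least $\epsilon^{1/m}$.

A better choice of $\mu$ does not repair this. Let $m\ge3$, $E_1=e_{00}e_{m-1,0}^T$ and $E_2=e_{00}e_{0,m-2}^T$. The determinant formula for a rank-one update gives

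$$\det\big(tI-T(\mu)-\epsilon E(\mu)\big)=t^{n-m}\big(t^m-\epsilon\mu_2^{m-1}t-\epsilon\mu_1^m\big).$$

By Vieta's formulas, the spectral radius $\varrho$ satisfies $\varrho^m\ge\epsilon|\mu_1|^m$ and $m\varrho^{m-1}\ge\epsilon|\mu_2|^{m-1}$. For $\epsilon\le1$, inequality (2) therefore gives an error of at least $\frac13\epsilon^{1/(m-1)}$ for *every* unit vector $\mu$.

### 4.2 The exact relation between multiplicity, index and stability

To show that the triangular pair is extremal, we construct commuting perturbations from gaps in the Jordan structure. We use the familiar device of deforming the invariant factors of a matrix while keeping their degrees.

**Lemma 4.3.** *Let $A_1$ be nilpotent and commute with $A_2$. Let $s_1<\cdots<s_r$ be the distinct sizes of the Jordan blocks of $A_1$, put $s_0=0$, and let $g=s_q-s_{q-1}$ for some $q$. Then there are commuting pairs $\mathcal B(\epsilon)=\mathcal A+\mathcal O(\epsilon)$ such that $\epsilon^{1/g}$ is an eigenvalue of $B_1(\epsilon)$.*

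*Proof.* Identify the space with $\bigoplus_i\mathbb C[t]/(t^{p_i})$, where the $p_i$ are the block sizes and $A_1$ is multiplication by $t$. Since $A_2$ commutes with $A_1$, its block from summand $j$ to summand $i$ is multiplication by a polynomial $c_{ij}$ such that $t^{p_i}$ divides $c_{ij}t^{p_j}$. For $p_i>p_j$ we can thus write $c_{ij}=b_{ij}t^{p_i-p_j}$. Define

$$\phi_i=\begin{cases}t^{p_i},&p_i\le s_{q-1},\\ t^{p_i-g}(t^g-\epsilon),&p_i\ge s_q.\end{cases}$$

Because $s_q-g=s_{q-1}$, the polynomial $\phi_j$ divides $\phi_i$ whenever $p_j\le p_i$.

On $\bigoplus_i\mathbb C[t]/(\phi_i)$, let $B_1$ be multiplication by $t$. Let the $(i,j)$ block of $B_2$ be multiplication by $b_{ij}\phi_i/\phi_j$ if $p_i>p_j$, and by $c_{ij}$ otherwise. Each multiplier times $\phi_j$ is divisible by $\phi_i$, so $B_2$ is well defined, and it commutes with $B_1$. The $\phi_i$ are monic. Hence, in the monomial bases, both matrices are polynomials in $\epsilon$ that equal $A_1$ and $A_2$ at $\epsilon=0$. Finally, the roots of $t^g-\epsilon$ are eigenvalues of $B_1$. ∎

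**Theorem 4.4.** *Let $m,p\ge1$, $0<\alpha\le1$ and $\ell=\lfloor1/\alpha\rfloor$. A commuting pair with a joint eigenvalue that has multiplicity $p$, has index $m$, and is stable of order $\alpha$ exists if and only if*

$$p\ \ge\ \sum_{j\ge0}\max(m-j\ell,\,0). \tag{4}$$

*Proof.* For necessity, restrict to the root subspace, shift the eigenvalue to zero, and recombine the pair so that $A_1$ has a Jordan block of size $m$. For each gap $g$ in Lemma 4.3, stability gives $\epsilon^{1/g}=\mathcal O(\epsilon^\alpha)$, so $g\le\ell$. Consequently $s_{r-j}\ge m-j\ell$ for $j=0,\ldots,r$. Since $p\ge s_1+\cdots+s_r$ and $m-r\ell\le0$, this proves (4).

For sufficiency, take the monomials $x^iy^j$ with $i+\ell j<m$ as an orthonormal basis, and set all other monomials to zero. Let $A_1,A_2$ be multiplication by $x,y$. This pair has index $m$, and its size is the right-hand side of (4). Append $1\times1$ zero blocks to reach size $p$.

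Sorting the monomials by the residue of $i$ modulo $\ell$ shows that $\{A_1^\ell,A_2\}$ is an orthogonal direct sum of pairs $\mathcal T_0$ of depth at most $m$. It therefore satisfies the first inequality of Lemma 4.1. Let $\mathcal B$ be commuting with $\|\mathcal B-\mathcal A\|=\epsilon$, and let $z$ be one of its joint eigenvalues. Then $(z_1^\ell,z_2)$ is a joint eigenvalue of $\{B_1^\ell,B_2\}=\{A_1^\ell,A_2\}+\mathcal O(\epsilon)$. Hence $z_1^\ell$ and $z_2$ are $\mathcal O(\epsilon)$, and the eigenvalue is stable of order $1/\ell\ge\alpha$. ∎

For $\alpha=1$, condition (4) reads $p\ge m(m+1)/2$, which proves the first formula in (1). In general, (4) implies $m\le\sqrt{2p/\alpha}$.

### 4.3 Simple joint eigenvalues

The pair $\mathcal T_0$ has a single joint eigenvalue, so one might hope to repair Algorithm 1 by merging close approximations. We now show that the loss also occurs for distinct eigenvalues that the data resolve, and that it affects a large class of methods.

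Call a method *similarity invariant* if the distribution of its output, an unordered list of $n$ points, is unchanged by simultaneous similarity transformations of the input. RQ2 has this property. Call a method *consistent* if its output converges in probability to the joint eigenvalues whenever the input converges to a commuting pair with simple joint eigenvalues.

**Theorem 4.5.** *Let $m\ge2$, $h>0$ and $K=(12m)^m$. The pair $\mathcal T_h$ of depth $m$ has the following properties.*

1. *If $\|\widetilde{\mathcal A}-\mathcal T_h\|\le\epsilon$, then the set $\{z:\sigma(z,\widetilde{\mathcal A})\le\epsilon\}$ contains $\Lambda_h$ and lies within distance $2K\epsilon$ of it. If $\widetilde{\mathcal A}$ is commuting, its joint eigenvalues lie within distance $K\epsilon$ of $\Lambda_h$.*

2. *The simple eigenvalue $\boldsymbol\lambda=((m-1)h,0)$ has $\kappa(\boldsymbol\lambda)=\|P\|_2\ge h^{1-m}/(m-1)!$.*

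3. *Suppose that $h\le\epsilon^{1/m}/(8m)$, and let $\widetilde A_1=T_1+\epsilon\,e_{00}e_{m-1,0}^T$ and $\widetilde A_2=T_2$. There is a set $\Lambda'$ of $n$ points, $m$ of them at distance at least $\frac78\epsilon^{1/m}$ from $\Lambda_h$, such that:*

   *a) $\widetilde{\mathcal A}$ has an exact simultaneous Schur form, with $\Lambda'$ on its diagonal;*

   *b) RQ2, and every consistent, similarity invariant method, returns $\Lambda'$ with probability one;*

   *c) with probability at least $3/4$, RQ1 returns $m$ points at distance at least $\frac14\epsilon^{1/m}$ from $\Lambda_h$.*

*Proof.* Part 1 follows directly from Lemma 4.1.

For the perturbation in part 3, and any $\epsilon$, the span of the $e_{ij}$ with $j\ge1$ is invariant and the pair is unchanged on it. Listing these vectors first gives

$$\widetilde A_1=\begin{bmatrix}T_1'&0\\0&C\end{bmatrix},\qquad \widetilde A_2=\begin{bmatrix}T_2'&*\\0&0\end{bmatrix},\qquad \det(tI-C)=\prod_{i=0}^{m-1}(t-ih)-\epsilon. \tag{5}$$

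The block diagonal part $\mathcal D$ of this pair is commuting. Let $\Lambda'$ be its joint spectrum. It consists of the grid points with $j\ge1$ and the points $(\zeta,0)$, where $\zeta$ is an eigenvalue of $C$.

The eigenvalue $\zeta(\epsilon)$ with $\zeta(0)=(m-1)h$ has $\zeta'(0)=h^{1-m}/(m-1)!$. First-order perturbation theory for the eigenvalue $\mu_1\zeta$ of $\widetilde A(\mu)$ gives $\zeta'(0)=e_{m-1,0}^TPe_{00}$. This proves part 2.

For part 3, put $\tau=\epsilon^{1/m}$. Since $\prod_i|\zeta-ih|=\tau^m$, the largest factor is at least $\tau$, and so every factor is at least $\tau-mh\ge\frac78\tau$. This is the claimed distance. The critical points of $\det(tI-C)$ lie in $[0,(m-1)h]$, so the $\zeta$ are distinct and $\Lambda'$ has $n$ elements.

Triangularizing the two diagonal blocks in (5) proves a). Almost surely $\widetilde A(\mu)$ has distinct eigenvalues. In the triangular basis, its $i$th right eigenvector vanishes after position $i$, and its $i$th left eigenvector vanishes before position $i$. The two-sided quotients are therefore the diagonal entries, so RQ2 returns $\Lambda'$. Moreover, a block diagonal similarity makes the block $*$ in (5) arbitrarily small. Thus $\widetilde{\mathcal A}$ is similar to pairs that converge to $\mathcal D$, which proves the rest of b).

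Finally, $|\mu_1|^2$ is uniform on $[0,1]$, so $|\mu_1|\ge1/2$ with probability $3/4$. In this event,

$$|\mu_1\zeta-\mu_1ih-\mu_2jh|\ge\tfrac7{16}\tau-\tfrac18\tau>\tfrac14\tau$$

for every grid point $(ih,jh)$, and c) follows from (2). ∎

The constant $K$ is crude, but it does not depend on $h$. Parts 1 and 2 therefore show that $\kappa(\boldsymbol\lambda)$, the condition number in [10, Definition 2.10], can exceed the sensitivity to commuting perturbations by an arbitrarily large factor. By part 3b), repeating RQ2 with new vectors $\mu$ produces the same wrong answer each time.

**Example 4.6.** Take $m=4$, $n=10$, $\epsilon=10^{-16}$ and $h=3\cdot10^{-6}$ in Theorem 4.5. The residual locates each of the ten joint eigenvalues to within $1.1\cdot10^{-9}$, far less than their separation. Four of the points returned by RQ2 are more than $8\cdot10^{-5}$ away from every joint eigenvalue.

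## 5 Families of eight matrices

Lemma 4.3 carries a single matrix $A_2$ along with the deformation of $A_1$. Several such matrices need not commute with each other afterwards, and indeed the bound (4) fails for larger families.

**Theorem 5.1.** *For every $J\ge1$ there is a commuting family $\mathcal A$ of eight nilpotent matrices of size $n=20(2^J-1)$ whose joint eigenvalue $0$ has index $2^J+1$ and which has the following property. Every commuting family $\mathcal B$ sufficiently close to $\mathcal A$ has a single joint eigenvalue $z$, and*

$$\|z\|_2\le\|\mathcal B-\mathcal A\|/\sqrt n.$$

The constant $1/\sqrt n$ is the smallest possible, as shifts by multiples of the identity show. We first build a pair whose eigenvalue cannot split as long as the pair commutes with two auxiliary matrices. We then encode these auxiliary matrices in six further commuting ones.

### 5.1 A doubling construction

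We regard a space with two commuting operators as a module over $R=\mathbb C[x,y]$. The joint eigenvalues on a finite-dimensional quotient $R/\mathcal I$ are the common zeros of the ideal $\mathcal I$. For $j=0,\ldots,J-1$, put

$$\mathcal I_j=(x,y^{2^j}),\qquad V_j=V_j'=R/\mathcal I_j,\qquad W_j=R/\mathcal I_j^2.$$

The space $V_j$ has dimension $2^j$. The space $W_j$ has a basis consisting of $y^i$ for $i<2^{j+1}$ and $xy^i$ for $i<2^j$. Hence

$$V=\bigoplus_{j=0}^{J-1}\,(V_j\oplus V_j'\oplus W_j)$$

has dimension $5(2^J-1)$. Let $M_x,M_y$ be multiplication by $x,y$ on $V$. All monomials of degree $2^J$ in these matrices vanish, while $M_y^{2^J-1}\ne0$.

Let $H$ act on the $3J$ summands of $V$ by distinct scalars. Let $G$ be the block matrix whose nonzero blocks are the following $R$-linear maps, for all $j$ for which both summands exist:

| map | $V_j\to V_j'$ | $V_j\to W_j$ | $V_j'\to W_j$ | $W_j\to V_{j+1}$ | $W_{j+1}\to W_j$ |
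|---|---|---|---|---|---|
| image of $1$ | $1$ | $x$ | $y^{2^j}$ | $1$ | $1$ |

These maps are well defined because $x,y^{2^j}\in\mathcal I_j$ and $\mathcal I_j^2\subset\mathcal I_{j+1}\subset\mathcal I_j$. The first is bijective, the next two combine to an injection $V_j\oplus V_j'\to W_j$, and the last two are surjective. Both $H$ and $G$ commute with $M_x$ and $M_y$.

**Lemma 5.2.** *The following statements hold.*

1. *A matrix that commutes with $M_x,M_y,H,G$ is a polynomial in $M_x,M_y$.*
2. *Let $\widetilde M_x,\widetilde M_y,\widetilde H,\widetilde G$ be sufficiently close to $M_x,M_y,H,G$. If $\widetilde M_x$ and $\widetilde M_y$ commute with each other and with $\widetilde H$ and $\widetilde G$, then they have a single joint eigenvalue.*

*Proof.* 1. Such a matrix $Z$ preserves every summand, is $R$-linear, and commutes with each map in the table. On $W_{J-1}$ it is multiplication by a polynomial $f$. The difference $Z-f(M_x,M_y)$ then vanishes on every $W_j$, by the surjections $W_{j+1}\to W_j$. It vanishes on $V_j$ and $V_j'$ by the injections into $W_j$.

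2. By Lemma 2.1 applied to $H$, we may assume that $\widetilde M_x$ and $\widetilde M_y$ preserve every summand. They define new modules $\widetilde V_j,\widetilde V_j',\widetilde W_j$ on these spaces, and the blocks of $\widetilde G$ are $R$-linear for the new structures. Injectivity, surjectivity and being generated by one vector are rank conditions that survive small perturbations.

Fix $j$ and put $a=2^j$. We thus have $\widetilde V_j\cong\widetilde V_j'\cong R/\mathcal I$ and $\widetilde W_j\cong R/\mathcal K$ for ideals of codimensions $a$ and $3a$, together with an injective $R$-linear map

$$\psi:(R/\mathcal I)^2\to R/\mathcal K,\qquad\psi(u,v)=uf+vg,$$

for some $f,g\in R$. Since $\psi(g,-f)=0$, injectivity gives $f,g\in\mathcal I$. It also gives $\mathcal K\subset\mathcal I$, because $\psi(u,0)=0$ for $u\in\mathcal K$. The image of $\psi$ has dimension $2a$, so the ideal $(f,g)+\mathcal K$ has codimension $a$. It is contained in $\mathcal I$ and therefore equals $\mathcal I$. As $\psi$ is well defined, $f\mathcal I$ and $g\mathcal I$ lie in $\mathcal K$. We conclude that

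$$\mathcal I^2\subset\mathcal K.$$

Every joint eigenvalue on $\widetilde W_j$ is therefore one on $\widetilde V_j$. The same holds for $\widetilde V_{j+1}$, which is a quotient of $\widetilde W_j$. Since $\widetilde V_0$ is one-dimensional, the claim follows by induction. ∎

### 5.2 Encoding the auxiliary matrices

In this subsection and in Appendix A, $E_{ab}$ denotes a $2\times2$ matrix unit. On $\mathbb C^2\otimes V$, define

$$U_1=I,\qquad U_2=E_{11}\otimes I,\qquad U_3=E_{12}\otimes I,\qquad U_4=E_{21}\otimes I,$$

$$U_5=\begin{bmatrix}H&0\\0&G\end{bmatrix},\qquad U_6=\begin{bmatrix}0&H\\G&0\end{bmatrix},\qquad M_7=I_2\otimes M_x,\qquad M_8=I_2\otimes M_y.$$

The family in Theorem 5.1 is

$$A_k=\begin{bmatrix}0&U_k\\0&0\end{bmatrix}\quad(k=1,\ldots,6),\qquad A_l=\begin{bmatrix}M_l&0\\0&M_l\end{bmatrix}\quad(l=7,8).$$

These matrices commute and have size $4\dim V=20(2^J-1)$. A product with two factors from $A_1,\ldots,A_6$ vanishes. Hence all products of length $2^J+1$ vanish, while $A_1A_8^{2^J-1}\ne0$. The index is therefore $2^J+1$.

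The matrices $A_1,\ldots,A_4$ are copies of the classical $4\times4$ example of a reducible commuting variety [8]; see also [14, Section 6.1]. We will show that nearby commuting families keep the block triangular form. The argument adapts the method of trivial negative tangents [11, 12, 14], and adding variables to obtain such rigidity is an idea from [13]. We need the following lemma, which is proved in Appendix A.

**Lemma 5.3.** *Let $F_1,\ldots,F_6$, $S_1,\ldots,S_6$ and $Q_1,\ldots,Q_8$ be matrices on $\mathbb C^2\otimes V$ with $F_1=S_1$. Suppose that, for all $j,k\le6$ and $l=7,8$,*

$$F_jU_k-U_kS_j=F_kU_j-U_jS_k, \tag{6}$$

$$U_jQ_k=U_kQ_j, \tag{7}$$

$$[F_k,M_l]+U_kQ_l=0,\qquad[S_k,M_l]-Q_lU_k=0. \tag{8}$$

*Then $Q_1=\cdots=Q_8=0$, and each $F_k=S_k$ is a polynomial in $M_7,M_8$.*

*Proof of Theorem 5.1.* Write a commuting family $\mathcal B$ near $\mathcal A$ as

$$B_k=\begin{bmatrix}F_k&\widetilde U_k\\Q_k&S_k\end{bmatrix}\quad(k\le6),\qquad B_l=\begin{bmatrix}M_l'&C_l\\Q_l&M_l''\end{bmatrix}\quad(l=7,8).$$

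*Step 1: normalization.* Let $\mathfrak M$ be the algebra of polynomials in $M_7,M_8$, and let $\Pi$ be a linear projection onto $\mathfrak M$. Choose a space $\mathcal F\subset R$ that evaluation at $(M_7,M_8)$ maps bijectively onto $\mathfrak M$. For $f_1,\ldots,f_6\in\mathcal F$ and a matrix $\Theta$, consider the transformation

$$B_k\mapsto L^{-1}\big(B_k-f_k(B_7,B_8)\big)L,\qquad B_l\mapsto L^{-1}B_lL,\qquad L=\begin{bmatrix}I&0\\\Theta&I\end{bmatrix}.$$

It preserves commutativity and the number of distinct joint eigenvalues. We want the transformed blocks to satisfy

$$F_1-S_1=0,\qquad\Pi F_k=0\quad(k\le6). \tag{9}$$

Evaluating monomials in a fixed order makes the left-hand sides polynomial functions of $(\mathcal B,\Theta,f)$, also for noncommuting $\mathcal B$. They vanish at $(\mathcal A,0,0)$, where their derivative with respect to $(\Theta,f)$ is

$$(\Theta,f)\mapsto\Big(2\Theta,\ \big(\Pi(U_k\Theta)-f_k(M_7,M_8)\big)_{k\le6}\Big).$$

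This map is bijective. By the implicit function theorem, (9) can be achieved with $(\Theta,f)\to0$ as $\mathcal B\to\mathcal A$. We may thus assume (9).

*Step 2: block triangular form.* Let $\xi$ collect all blocks $F_k,S_k,Q_k,Q_l$, and let $\eta=\|\mathcal B-\mathcal A\|$. The $(1,2)$ and $(1,1)$ blocks of $[B_j,B_k]=0$ are

$$F_j\widetilde U_k-\widetilde U_kS_j=F_k\widetilde U_j-\widetilde U_jS_k,\qquad \widetilde U_jQ_k-\widetilde U_kQ_j=[F_k,F_j].$$

The diagonal blocks of $[B_k,B_l]=0$ are

$$[F_k,M_l']+\widetilde U_kQ_l=C_lQ_k,\qquad[S_k,M_l'']-Q_l\widetilde U_k=-Q_kC_l.$$

Thus $\xi$ satisfies (6)–(8) up to a residual of size $\mathcal O(\eta\|\xi\|)$. By Lemma 5.3, the linear system (6)–(9) has only the zero solution. Hence $\|\xi\|\le c\,\eta\|\xi\|$ with $c$ independent of $\mathcal B$, and so $\xi=0$ for small $\eta$.

*Step 3: the eigenvalue does not split.* Now $B_1,\ldots,B_6$ are nilpotent, $M_7''$ and $M_8''$ commute, and $M_l'\widetilde U_k=\widetilde U_kM_l''$. Since $\widetilde U_1$ is invertible, the pairs $\{M_7',M_8'\}$ and $\{M_7'',M_8''\}$ are similar. The latter commutes with the matrices $\widehat U_k=\widetilde U_1^{-1}\widetilde U_k$, which are close to $U_k$.

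By Lemma 2.1 applied to $U_2$ and $\widehat U_2$, we may assume that $M_l''=\operatorname{diag}(M_l^{(1)},M_l^{(2)})$ on $V\oplus V$. The blocks of $\widehat U_k$ then satisfy $M_l^{(a)}\widehat U_k^{ab}=\widehat U_k^{ab}M_l^{(b)}$. The block $\widehat U_3^{12}$ is close to $I$, so the two diagonal pairs are similar. The first of them is close to $\{M_x,M_y\}$ and commutes with

$$\widetilde H=\widehat U_5^{11},\qquad\widetilde G=\widehat U_3^{12}\,\widehat U_6^{21},$$

which are close to $H$ and $G$. By Lemma 5.2 it has a single joint eigenvalue, and hence so does $\mathcal B$.

For the original family $\mathcal B$, this eigenvalue has components $z_k=\operatorname{tr}(B_k-A_k)/n$. The Cauchy–Schwarz inequality gives the stated bound. ∎

**Corollary 5.4.** *For $d\ge8$ and every $n$, we have $n/40\le m_d(n)\le n$.*

*Proof.* The upper bound is clear, as is the lower bound for $n<20$. Otherwise take the largest $J$ with $20(2^J-1)\le n$, so that $2^J>n/40$. Adding $d-8$ zero matrices to the family of Theorem 5.1 preserves the index and stability of order one, because their perturbations have eigenvalues of modulus at most $\|\mathcal B-\mathcal A\|$. To reach size $n$, append an identity block to every matrix and use Lemma 2.3. ∎

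## 6 Multiparameter eigenvalue problems

We now consider the problem

$$W_i(z)x_i=0,\qquad W_i(z)=A_{i0}-z_1A_{i1}-\cdots-z_dA_{id}\in\mathbb C^{n_i\times n_i},\qquad i=1,\ldots,d.$$

Let $\Delta_0$ be the determinant of the array $[A_{ik}]_{i,k=1}^d$, formed with Kronecker products. Let $\Delta_k$ be obtained by replacing column $k$ with $(A_{i0})_i$. These matrices have size $N=n_1\cdots n_d$. The problem is *regular* if $\Delta_0$ is invertible. By Atkinson's theory [1, Chapter 6], the matrices $\Gamma_k=\Delta_0^{-1}\Delta_k$ then commute, and their common eigenspace at $z$ is $\ker W_1(z)\otimes\cdots\otimes\ker W_d(z)$.

Suppose that these kernels are one-dimensional. Let $x_i,y_i$ be right and left null vectors of $W_i(z)$, and put $x=\bigotimes_ix_i$ and $y=\bigotimes_iy_i$. The same result for the adjoint problem shows that $y^*\Delta_0$ spans the common left eigenspace. Also,

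$$y^*\Delta_0x=\det\,[y_i^*A_{ik}x_i]_{i,k=1}^d. \tag{10}$$

If $z$ is simple, then this number is nonzero and the spectral projection is

$$P_z=\frac{x\,y^*\Delta_0}{y^*\Delta_0x}. \tag{11}$$

Conversely, if (10) is nonzero, then (11) is a projection that commutes with every $\Gamma_k$. Its kernel contains no common eigenvector for $z$, so $z$ is simple.

**Lemma 6.1.** *Fix the $A_{ik}$ with $k\ge1$ such that $\Delta_0$ is invertible. For almost all $(A_{10},\ldots,A_{d0})$, all joint eigenvalues of $\{\Gamma_1,\ldots,\Gamma_d\}$ are simple.*

*Proof.* Consider the map $(z,C_1,\ldots,C_d)\mapsto(C_i+\sum_kz_kA_{ik})_i$, where each $C_i$ is singular. The preimages of $(A_{i0})_i$ correspond to the eigenvalues. The part of the domain on which some $C_i$ has corank at least two has smaller dimension than the target, so its image is a null set. The rest is a manifold with tangent conditions $y_i^*\dot C_ix_i=0$. There the derivative is surjective exactly when (10) is nonzero. Sard's theorem completes the proof. ∎

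For square polynomial systems, the Briançon–Skoda theorem [4, 16] bounds the index of a root in terms of its Hölder exponent. The next result is an analogue for operator determinants, in the spirit of the residue arguments used in the scalar case. The bound does not depend on the sizes $n_i$.

**Theorem 6.2.** *For a regular $d$-parameter eigenvalue problem, let $\boldsymbol\lambda$ be a joint eigenvalue of $\{\Gamma_1,\ldots,\Gamma_d\}$ that has index $m$ and is stable of order $\alpha$. Then*

$$\alpha\le\frac d{m+d-1}.$$

*Whenever $d$ divides $m-1$, equality holds for a suitable problem.*

*Proof.* Replacing $A_{i0}$ with $W_i(\boldsymbol\lambda)$, we may assume $\boldsymbol\lambda=0$. Let $p$ be its multiplicity. Fix a multi-index $\beta$ and invertible matrices $G_i\in\mathbb C^{n_i\times n_i}$, and put $G=G_1\otimes\cdots\otimes G_d$. For small $\delta>0$, replace $A_{i0}$ with

$$A_{i0}+E_i+w_iG_i,\qquad \|E_i\|_2\le\delta,\qquad w\in\Omega=\{w\in\mathbb C^d:\|w\|_2<\delta\}.$$

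This leaves $\Delta_0$ unchanged and gives commuting matrices $\Gamma_k(w)=\Gamma_k+\mathcal O(\delta)$. By stability, their $p$ joint eigenvalues $z^{(j)}(w)$ near zero have norm at most $r=C\delta^\alpha$, where $C$ is independent of $\delta$, $w$ and the $E_i$. The projection $P(w)$ onto the sum of their root subspaces is a resolvent integral of a fixed linear combination. Therefore

$$\varphi(w)=\operatorname{tr}\big(\Gamma(w)^\beta P(w)\,\Delta_0^{-1}G\big)$$

is holomorphic in $w$ and continuous in the $E_i$.

By Lemma 6.1 and Fubini's theorem, for almost all $E_i$ the joint eigenvalues are simple on an open subset of $\Omega$ of full measure. Fix such $E_i$. On this subset the $z^{(j)}$ are locally holomorphic. Differentiating the $i$th equation and multiplying by $y_i^*$ gives

$$\sum_k(y_i^*A_{ik}x_i)\,dz_k=(y_i^*G_ix_i)\,dw_i.$$

By (10) and (11), the Jacobian determinant of $z^{(j)}$ is thus

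$$D_j(w)=\frac{y^*Gx}{y^*\Delta_0x}=\operatorname{tr}\big(P_{z^{(j)}}\Delta_0^{-1}G\big).$$

It follows that

$$\varphi=\sum_{j=1}^p(z^{(j)})^\beta D_j,\qquad|\varphi|^2\le p\,r^{2|\beta|}\sum_{j=1}^p|D_j|^2.$$

For a given $z$, the equation $\det(W_i(z)+E_i+w_iG_i)=0$ has at most $n_i$ solutions $w_i$, because $G_i$ is invertible. Hence $z$ is an eigenvalue for at most $N$ values of $w$. Since $|D_j|^2$ is the real Jacobian, the area formula [7] gives

$$\int_\Omega\sum_{j=1}^p|D_j|^2\le N\operatorname{vol}\{z\in\mathbb C^d:\|z\|_2\le r\}.$$

The mean value inequality for the holomorphic function $\varphi$ now yields

$$|\varphi(0)|^2\le pN\,r^{2|\beta|}\,(r/\delta)^{2d}.$$

Letting the $E_i$ tend to zero, we obtain

$$\operatorname{tr}\big(\Gamma^\beta P\,\Delta_0^{-1}G\big)=\mathcal O\big(\delta^{\alpha(|\beta|+d)-d}\big).$$

The left-hand side does not depend on $\delta$, so it vanishes if $\alpha(|\beta|+d)>d$. The admissible matrices $G$ span $\mathbb C^{N\times N}$, and hence $\Gamma^\beta P=0$ in this case. Since $\Gamma^\beta P\ne0$ for some $\beta$ with $|\beta|=m-1$, we conclude that $\alpha(m+d-1)\le d$.

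For equality, write $m=d(\ell-1)+1$. Let each $A_{i0}$ be a nilpotent Jordan block of size $\ell$, and let $A_{ik}=\delta_{ik}I_\ell$ for $k\ge1$. Then $\Gamma_k=I\otimes\cdots\otimes A_{k0}\otimes\cdots\otimes I$, so the index is $m$ and $\Gamma_k^\ell=0$. By Lemma 2.3, the eigenvalue is stable of order $1/\ell=d/(m+d-1)$. ∎

In particular, an eigenvalue of a regular multiparameter problem is stable of order one if and only if it is semisimple. For this application, the first-order analysis in [10] thus covers every eigenvalue that is stable of order one.

## 7 Conclusions

The Jordan structure of a linear combination can greatly overstate the sensitivity of a joint eigenvalue. Where accuracy $\mathcal O(\epsilon)$ is attainable, randomized Rayleigh quotients can be limited to $\epsilon^{1/m}$. The largest index $m$ for which this happens is about $\sqrt{2n}$ for pairs and of order $n$ for eight or more matrices. On the pairs of Theorem 4.5, a consistent method can avoid the loss only by giving up similarity invariance, as residual minimization does. For regular $d$-parameter eigenvalue problems, the exponent $1/m$ is within a factor $d$ of the best order of stability.

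We have not determined the growth of $m_d(n)$ for $3\le d\le7$, where our results give only $m_2(n)\le m_d(n)\le n$.

## Appendix A The linearized commutation relations

*Proof of Lemma 5.3.* Equation (7) with $j=1$ gives $Q_k=U_kQ_1$ for $k\le6$. With $(j,k)=(3,4)$ it then gives $[U_3,U_4]Q_1=0$. This commutator is invertible, so $Q_1=\cdots=Q_6=0$. Subtracting the two equations (8) for $k=1$, and using $F_1=S_1$, gives $Q_7=Q_8=0$. By (8), every $F_k$ now commutes with $M_7$ and $M_8$.

In view of part 1 of Lemma 5.2, it remains to show that $F_k=S_k=I_2\otimes Z_k$ with $Z_k$ commuting with $H$ and $G$.

*The equations with $j,k\le4$.* Write $U_k=u_k\otimes I$, where $u_1,\ldots,u_4$ is a basis of $\mathbb C^{2\times2}$. Apply an arbitrary linear functional to each of the four blocks of $F_k$ and $S_k$. This produces $2\times2$ matrices $f(u_k)$ and $s(u_k)$, and we extend $f$ and $s$ linearly. Equation (6) becomes

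$$f(u)v-v\,s(u)=f(v)u-u\,s(v),\qquad u,v\in\mathbb C^{2\times2}. \tag{12}$$

Put $t=f(I)=s(I)$. Taking $v=I$ gives $f(u)-s(u)=[t,u]$. The trace of (12) then shows that $\operatorname{tr}([t,u]v)=\operatorname{tr}(t[u,v])$ is symmetric in $u,v$. It is also skew-symmetric, so it vanishes, and $f=s$.

By (12), the trilinear form

$$\operatorname{tr}([f(u),v]\,w)=\operatorname{tr}(f(u)\,[v,w])$$

is now symmetric in $u,v$ and skew-symmetric in $v,w$. Such a form is zero: a cyclic shift of the arguments changes its sign, and three shifts restore them. Hence $f(u)$ is a multiple of $I_2$. The functional was arbitrary, so $F_k=S_k=I_2\otimes Z_k$ for $k\le4$.

*The equations with $j\le4$ and $k\in\{5,6\}$.* Let $Z_{ab}$ be the linear combination of $Z_1,\ldots,Z_4$ that corresponds to $E_{ab}$. Equation (6) gives

$$[I_2\otimes Z_{ab},U_k]=F_k(E_{ab}\otimes I)-(E_{ab}\otimes I)S_k. \tag{13}$$

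With $a'=3-a$ and $b'=3-b$, the blocks $(a,b')$ and $(a',b)$ of this identity are

$$[Z_{ab},U_k^{ab'}]=-S_k^{bb'},\qquad[Z_{ab},U_k^{a'b}]=F_k^{a'a}.$$

The first right-hand side does not depend on $a$, and the second does not depend on $b$. Every block column and every block row of $U_k$ contains a zero block, so both right-hand sides vanish. The blocks $U_k^{ab'}$ and $U_k^{a'b}$ are $H$ and $G$, in some order, for $k=5$ if $a\ne b$ and for $k=6$ if $a=b$. Thus every $Z_{ab}$ commutes with $H$ and $G$.

The left-hand side of (13) is therefore zero, that is, $F_k(u\otimes I)=(u\otimes I)S_k$ for all $u\in\mathbb C^{2\times2}$. This forces $F_k=S_k=I_2\otimes Z_k$ for $k=5,6$.

*The equation with $(j,k)=(5,6)$.* It reads $[I_2\otimes Z_5,U_6]=[I_2\otimes Z_6,U_5]$. The left-hand side has zero diagonal blocks and the right-hand side is block diagonal. Both vanish, so $Z_5$ and $Z_6$ commute with $H$ and $G$. ∎
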